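# From Acceleration to Divergence: A Sharp Threshold for Step Asynchronism in Calibrated Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient calibration removes the bias that arises when federated clients take different numbers of local steps. Its existing guarantees require the learning rate to shrink as local work grows. We ask how unequal the step counts can be if the clients keep the ordinary learning rate $1/L$. For strongly convex quadratics the answer is exactly a factor of two. Full calibration with averaged gradients always converges when the fastest client takes at most twice as many steps as the slowest, and it can diverge for every larger ratio. Within this range, suitable step counts give an accelerated rate. Beyond it, the calibration rate must be inversely proportional to the ratio. For general smooth strongly convex objectives, we prove that a ratio bounded by an absolute constant greater than one is still tolerated.

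## 1 Introduction

Federated learning saves communication by letting clients take several gradient steps between aggregations [2]. Devices differ in speed, so client $i$ takes its own number $K_i$ of steps. Wu et al. [1] call this *step asynchronism*. It makes FedAvg converge to the wrong point [3].

The algorithm FedaGrac [1] corrects this bias. Each local gradient is shifted by the difference between a global and a local reference gradient, multiplied by a *calibration rate* $\lambda$. Wu et al. compare four rules for forming the references and observe that a large $\lambda$ can ruin training. Their strongly convex guarantee assumes a learning rate $\eta\le 1/(L\bar K)$, where $\bar K$ is the mean step count. An average client then moves about as far as one ordinary gradient step would take it.

On strongly convex problems, FedAvg is stable for every $\eta\le1/L$ and all step counts. We therefore ask: *how much step asynchronism can calibration absorb without losing this stability?* Table 1 gives the answer in terms of a bound $r$ on $K_{\max}/K_{\min}$.

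**Table 1.** Worst-case behavior over all $\eta\le 1/L$.

| Reference | $\lambda$ | Step counts | Objectives | Outcome |
|---|---|---|---|---|
| averaged | $1$ | $r\le2$ | quadratic | converges (Theorem 4) |
| averaged | $>4(r-1)/r^2$, including $1$ | $r>2$ | quadratic | can diverge (Theorem 1) |
| averaged | $<1/(2r)$ | any $r$ | quadratic | converges, possibly with bias (Theorem 2) |
| averaged | $1$ | $r\le1+c_0$ | strongly convex | converges (Theorem 5) |
| averaged | $1$ | time-varying, $r>1$ | quadratic | can diverge (Theorem 6) |
| other rules of [1] | $>0$ | differing by one | quadratic | can diverge (Theorem 3) |

Our contributions are as follows.

1. We prove that the threshold for full calibration on quadratics is $r=2$. This holds in every dimension, for any number of clients, arbitrary weights and non-commuting Hessians.
2. Up to the threshold, any step counts in $[\sqrt\kappa,2\sqrt\kappa]$ give accuracy $\epsilon$ in $O(\sqrt\kappa\log(\kappa/\epsilon))$ rounds, where $\kappa=L/\mu$. The bounds in [1], [5] for unequal step counts are linear in $\kappa$.
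3. Above the threshold, we determine the largest safe calibration rate within a factor of eight. We also show that averaging is the only safe rule among the four in [1].
4. For non-quadratic objectives, we prove a tolerance that does not shrink with the step counts, the dimension or the condition number.

Section 2 reviews related work and Section 3 formulates the problem. Section 4 examines the two design choices of calibration. Section 5 gives the convergence theory, and Section 6 concludes.

## 2 Related Work

**Data heterogeneity.** With $\lambda=1$, the first-gradient and averaged rules are Options I and II of SCAFFOLD [4]. The general analyses in [4], [6] use a common step count $K$ and require $\eta KL=O(1)$. Tovmasyan et al. [7] obtain sharp rates for Option I under Hessian similarity, which we do not assume. Khandelwal et al. [8] relate failures of SCAFFOLD on neural networks to the edge of stability. In our divergent examples, every local iteration is a contraction.

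**Computational heterogeneity.** FedNova [3] normalizes local displacements. FedLin [5] uses a fresh global gradient and learning rates of order $1/(LK_i)$. Accelerated communication is known for ProxSkip [9], which uses a common random step count, and for GradSkip [10], which uses client-dependent random counts and an auxiliary shift. It is also known for methods with proximally regularized local problems [11]. To our knowledge, none of the existing work identifies which prescribed step counts plain calibration tolerates at a constant learning rate.

**Proof techniques.** Our quadratic analysis uses a frequency-dependent multiplier, an idea from absolute stability theory [12] that Lessard et al. [13] applied to optimization. Here each client needs its own multiplier, determined by its step count. The error measure is that of [6], [9], and Lemma 4 is a known type of potential inequality for gradient descent [14]. The constant two has an analogue in the dual step size of ADMM on quadratic programs [15], but we do not use that result.

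## 3 Preliminary and Problem Formulation

There are $M$ clients with weights $\omega_i>0$ summing to one. The problem is
$$\min_{x\in\mathbb R^d}F(x)=\sum_{i=1}^M\omega_iF_i(x),$$
with minimizer $x_*$. For a family $a=(a_i)$, write
$$\mathsf Ea=\sum_i\omega_ia_i,\qquad \mathsf Pa=a-\mathsf Ea,\qquad \|a\|^2=\mathsf E|a_i|^2,$$
where $|\cdot|$ is the Euclidean norm. Put $\bar K=\mathsf EK_i$ and $\tau_i=\eta K_i$. We omit the client index when it is clear.

**Calibration with step asynchronism.** Round $t$ has three stages.

- **(Pull):** Client $i$ receives $x_t$ and the global reference. It sets $h_{t,i}=\lambda\cdot(\text{local reference}-\text{global reference})$.
- **(Update):** Starting from $x_t$, it takes $K_i$ steps $y\leftarrow y-\eta(\nabla F_i(y)-h_{t,i})$ and ends at $y_{t,i}$.
- **(Push):** It sends $y_{t,i}$ and a gradient report. Their weighted averages are the next model and the next global reference.

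Under the *averaged rule*, the report and the next local reference both equal the mean $\nu_{t,i}$ of the $K_i$ gradients just computed. Thus
$$y_t=x_t+\tau(h_t-\nu_t),\qquad x_{t+1}=\mathsf Ey_t,\qquad h_{t+1}=\lambda\mathsf P\nu_t. \tag{1}$$
The state is $(x_t,h_t)$, with $\mathsf Eh_t=0$. We use this rule except in Section 4.2.

**Assumptions.** Gradients are exact, all clients participate, and $\lambda\in[0,1]$. The following hold throughout.

**Assumption 1.** Each $F_i$ is $L$-smooth, and $0<\eta\le1/L$.

**Assumption 2.** Each $F_i$ is $\mu$-strongly convex, with $\mu>0$.

We call $(\lambda,r)$ *safe* if the iteration converges from every initial state for all quadratic objectives and learning rates satisfying these assumptions, all weights, and all step counts with $K_{\max}/K_{\min}\le r$.

**Key factor that raises instability.** Two clients suffice to break the method.

**Theorem 1.** Let $r>2$ and $4(r-1)/r^2<\lambda\le1$. There are two one-dimensional quadratic clients with $K_{\max}/K_{\min}\le r$ for which (1), with $\eta=1/L$, diverges exponentially from every state other than its fixed point.

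*Proof.* See Appendix A.

**Remark.** The slow client in the example has a steep loss. It reaches its minimizer at once, and its report contains the distance travelled divided by $\eta K_{\min}$. The fast client has a nearly flat loss and multiplies the resulting correction by $\eta K_{\max}$. If $\lambda=1$ and the slow client has a small weight $\omega_1$, the iteration has determinant about $1+(r-2)\omega_1$. The two clients share a minimizer, so FedAvg solves the example exactly.

## 4 Design Choices in Calibration

### 4.1 Choosing the calibration rate

Weaker calibration restores stability at any ratio.

**Theorem 2.** For every $r\ge1$, the pair $(\lambda,r)$ is safe whenever $\lambda<1/(2r)$.

*Proof.* See Appendix B.

**Remark.** For $r>2$, the supremum of the safe rates lies between $1/(2r)$ and $4(r-1)/r^2$. Over-calibration therefore occurs even without noise or non-convexity. Reducing $\lambda$ has a cost. By (1), a fixed point satisfies $\mathsf E[((1-\lambda)K_i+\lambda\bar K)\nu_i]=0$, so fast clients remain overweighted when $\lambda<1$.

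### 4.2 Choosing the global reference

In the other three rules of [1], some clients report their first gradient $\nabla F_i(x_t)$. These are the clients with $K_i>\bar K$ in FedaGrac, the remaining clients in FedaGrac_reverse, and all clients in FedaGrac_first. The local reference is the averaged gradient in Algorithm 1 of [1] and the report in Section 5.1 of [1]. The next result covers both conventions.

**Theorem 3.** Fix one of these three rules, a rate $\lambda>0$, and an integer $K$ with $\lambda(K-1)>12$. There are two quadratic clients, with step counts $K$ and either $K+1$ or $K-1$, for which the iteration with $\eta=1/L$ has spectral radius greater than one.

*Proof.* See Appendix A.

**Remark.** For these rules, no pair with $\lambda>0$ and $r>1$ is safe. This does not conflict with the theorems of [1], which use smaller learning rates.

## 5 Theoretical Convergence Analysis

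We now take $\lambda=1$, so that $x=x_*$, $h_i=\nabla F_i(x_*)$ is a fixed point. Define
$$\mathcal E_t=|x_t-x_*|^2+(\eta\bar K)^2\,\mathsf E|h_{t,i}-\nabla F_i(x_*)|^2,\qquad \Gamma=\eta\bar KL+\frac1{\eta\bar K\mu}\ge2 .$$
The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

### 5.1 Mathematical expression for one round

Suppose $F_i$ is quadratic with Hessian $A_i$. Put
$$Q_i=(I-\eta A_i)^{K_i},\qquad \Phi_i=\frac1{K_i}\sum_{k=0}^{K_i-1}(I-\eta A_i)^k .$$
Then $0\preceq Q_i\preceq\Phi_i\preceq I$ and $\tau_i\Phi_iA_i=I-Q_i\succ0$. The iteration is affine. Its linear part is $\mathcal T(x,h)=(\mathsf Ey,\lambda\mathsf P\nu)$, where
$$y=Qx+\tau\Phi h,\qquad \nu=\tau^{-1}(I-Q)x+(I-\Phi)h. \tag{2}$$

### 5.2 Quadratic objectives

**Theorem 4 (Quadratic objectives).** If all $F_i$ are quadratic and $K_{\max}\le2K_{\min}$, then
$$\mathcal E_t\le C\,\Gamma^2e^{-ct/\Gamma}\,\mathcal E_0\qquad\text{for all }t\ge0 .$$

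*Proof.* See Appendix C.

Combining this with Theorem 1 gives the threshold.

**Corollary 4.1.** The pair $(1,r)$ is safe if and only if $r\le2$.

**Corollary 4.2.** For quadratic objectives, let $\eta=1/L$ and $\sqrt\kappa\le K_i\le2\sqrt\kappa$. Then $\Gamma\le3\sqrt\kappa$, and $\mathcal E_t\le\epsilon\mathcal E_0$ after $O(\sqrt\kappa\log(\kappa/\epsilon))$ rounds.

**Remark.** The rate does not deteriorate as the ratio approaches two. Its exponent has the best possible order. Indeed, for identical clients with a common step count $K$ and curvatures $\mu$ and $L$, the map $\mathcal T$ has eigenvalues at least $1-\eta K\mu$ and $1-1/(\eta KL)$.

### 5.3 Strongly convex objectives

**Theorem 5 (Strongly convex objectives).** There is an absolute constant $c_0>0$ such that, if $K_{\max}\le(1+c_0)K_{\min}$, then
$$\mathcal E_t\le Ce^{-ct/\Gamma}\,\mathcal E_0\qquad\text{for all }t\ge0 .$$

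*Proof.* See Appendix D.

**Remark.** With $\eta=1/L$ and $\bar K=\Theta(\sqrt\kappa)$, this gives $O(\sqrt\kappa\log(1/\epsilon))$ rounds. The proof yields a small $c_0$, and Theorem 1 shows that $c_0$ cannot exceed one.

### 5.4 Time-varying step counts

The experiments in [1] also let the step counts change between rounds. In the worst case over such schedules, no fixed ratio above one is tolerated.

**Theorem 6.** For every $r>1$ there are two quadratic clients, an integer $K$, and a periodic schedule of step counts in $[K,rK]$ for which full calibration with $\eta=1/L$ diverges from almost every state. In each round, both clients take the same number of steps.

*Proof.* See Appendix A.

## 6 Conclusion

At a learning rate independent of the local work, full calibration on quadratics tolerates a fixed speed ratio of two and no more. This tolerance depends on reporting averaged gradients and on keeping the step counts fixed over time. Two constants remain undetermined. The threshold for non-quadratic objectives lies in $[1+c_0,2]$, and for $r>2$ the largest safe calibration rate is known only within a factor of eight.

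## Appendix A: Proofs of Theorems 1, 3 and 6

Take $L=\eta=1$, $F_1(x)=x^2/2$ and $F_2(x)=\mu x^2/2$. We compute at $\mu=0$. The strict spectral inequalities below persist for small $\mu>0$ by continuity. By (2),
$$y_1=h_1,\qquad \nu_1=\frac{x+(K_1-1)h_1}{K_1},\qquad y_2=x+K_2h_2,\qquad\nu_2=0 .$$

**Theorem 1.** Since $\omega_1h_1+\omega_2h_2=0$, one round acts on $(x,h_1)$ by
$$\begin{pmatrix}\omega_2&-\omega_1(K_2-1)\\ \lambda\omega_2/K_1&\lambda\omega_2(1-1/K_1)\end{pmatrix}. \tag{3}$$
Choose $\omega_2=r/(2r-2)<1$ and $K_2=\lfloor rK_1\rfloor$. As $K_1\to\infty$, the determinant tends to
$$\lambda\omega_2(\omega_2+r\omega_1)=\frac{\lambda r^2}{4(r-1)}>1 .$$
The trace lies in $(0,2)$. For large $K_1$, the eigenvalues are therefore a conjugate pair of modulus greater than one. ∎

**Theorem 3.** Take equal weights and $K_2=K$. Choose $K_1=K\pm1$ so that client 1 reports its first gradient, which is $x$. Its local reference is $(1-a)x+ah_1$, where $a=0$ or $a=1-1/K_1$ according to the convention. One round acts on $(x,h_1,h_2)$ by
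$$\begin{pmatrix}1/2&1/2&K/2\\ \lambda(1/2-a)&\lambda a&0\\-\lambda/2&0&0\end{pmatrix}.$$
The principal $2\times2$ minors sum to $\lambda(K-1+4a)/4>3$. This is also the sum of the three pairwise products of eigenvalues, so some eigenvalue has modulus greater than one. ∎

**Theorem 6.** Let $\theta=\pi/(2n)$, $\omega_2=\cos^2\theta$ and $\lambda=1$. Suppose both clients take $\lfloor aK\rfloor$ steps. In the coordinates $(x,Kh_1\tan\theta)$, matrix (3) converges as $K\to\infty$ to
$$B_a=\cos\theta\begin{pmatrix}\cos\theta&-a\sin\theta\\ a^{-1}\sin\theta&\cos\theta\end{pmatrix}.$$
Alternate $n$ rounds with $a=r$ and $n$ rounds with $a=1$. Each block is a rescaled quarter turn, and
$$B_1^nB_r^n=-\cos^{2n}\theta\cdot\operatorname{diag}(1/r,r).$$
Its spectral radius exceeds one for large $n$. Fix such an $n$ and take $K$ large. ∎

## Appendix B: Proof of Theorem 2

Multiplying all objectives by a constant and dividing $\eta$ by that constant only rescales $h$. It leaves $\mathcal E_t$ and $\Gamma$ unchanged. We may therefore assume $\tau_i\in[1,r]$.

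Suppose $\mathcal T(x,h)=z(x,h)$ for a nonzero complex state, with $|z|\ge1$. Put $S^2=\mathsf E\langle x,(I-Q)x\rangle\le|x|^2$. Both $\|(I-Q)x\|$ and $\|(I-\Phi)x\|$ are at most $S$. From $zh=\lambda\mathsf P\nu$ and (2) we get $\|h\|\le\lambda(S+\|h\|)$, so
$$\|h\|\le\frac{\lambda S}{1-\lambda}.$$
In particular $x\ne0$, and hence $S>0$.

Pairing $zx=\mathsf Ey$ with $x$ gives
$$z|x|^2=|x|^2-S^2+\frac\lambda z\,\mathsf E\big[(\tau-\mathsf E\tau)\langle x,\nu\rangle\big]-\mathsf E\big[\tau\langle(I-\Phi)x,h\rangle\big].$$
By (2), $\mathsf E|\langle x,\nu\rangle|\le S^2+S\|h\|\le S^2/(1-\lambda)$. Therefore
$$|z||x|^2\le|x|^2-S^2+\frac{\lambda(2r-1)}{1-\lambda}S^2<|x|^2,$$
a contradiction. ∎

## Appendix C: Proof of Theorem 4

Rescale so that $\tau_i\in[1,2]$. Put $m=\mathsf E\tau$ and $m'=3-m$, both of which lie in $[1,2]$. We use complex states $\xi=(x,h)$ with $\mathsf Eh=0$ and norm $\|\xi\|^2=|x|^2+\|h\|^2$. Inner products are conjugate-linear in the first argument.

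After subtracting the fixed point, $\mathcal E_t$ is comparable to $\|\xi_t\|^2$. Also, $\Gamma$ is comparable to $L+1/\mu$. We will bound $(z-\mathcal T)^{-1}$ on the unit circle. The first lemma restricts the frequencies that matter.

**Lemma 1.** If $\|\xi\|=1$, $|\theta|\le\pi$ and $\|(e^{\mathrm i\theta}-\mathcal T)\xi\|=\varepsilon$, then $|\theta|\le\pi/4+C\varepsilon$.

*Proof.* Use the equivalent norm $\|\xi\|_*^2=|x|^2+2\|h\|^2$. Since $\mathsf Eh=0$,
$$\begin{aligned}\langle\xi,\mathcal T\xi\rangle_*={}&\mathsf E\big[\langle x,Qx\rangle+2\langle h,(I-\Phi)h\rangle\big]\\&+\mathsf E\big[\langle x,(\tau\Phi-I)h\rangle+\langle h,(2\tau^{-1}(I-Q)-I)x\rangle\big].\end{aligned}$$
The first line is nonnegative. Both matrices in the second line have norm at most one, so that line has modulus at most $2|x|\|h\|\le\|\xi\|_*^2/\sqrt2$. The distance from $e^{\mathrm i\theta}$ to $[0,\infty)$ is therefore at most $1/\sqrt2+\sqrt2\varepsilon$. This distance equals $\sin(\min\{|\theta|,\pi/2\})$. ∎

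For $z=e^{\mathrm i\theta}$ with $0<\theta\le\pi/4$, set
$$w=z-1,\quad s=1-\bar z,\quad\delta=1-\cos\theta,\quad\sigma=\sin\theta,\quad\chi=\tan(\theta/2),\quad\Lambda=m+3w .$$
Direct calculation gives
$$\bar s=-w,\quad sz=w,\quad |w|^2=2\delta,\quad w^2=-2\delta z,\quad\sigma\chi=\delta,\quad w=\mathrm i\sigma(1+\mathrm i\chi),$$
$$z\bar\Lambda=m-m'w,\qquad|\Lambda|^2=m^2+6m'\delta .$$
The multiplier for a client with parameter $\tau$ is
$$\psi=1+\mathrm i\chi-2(\tau-1)\frac{zw}{\Lambda}.$$
The next two lemmas bound $\operatorname{Re}\,\mathsf E[\psi\langle\nu,y\rangle]$ from opposite sides. The first uses only the aggregation equations, and the second only the local updates.

**Lemma 2.** Suppose $\mathsf Eh=0$, $\nu=z(u+h)$ for a common vector $u$, $y=x+\tau(h-\nu)$, and $\mathsf Ey=zx$. Put $\zeta=-wx-(m+w)u$. Then
$$\operatorname{Re}\,\mathsf E[\psi\langle\nu,y\rangle]\le-\tfrac23|\zeta|^2 .$$

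*Proof.* Let $e=s\tau\nu$. Then $y=x-\tau u-e$, and
$$\mathsf E[e/\tau]=wu,\qquad\mathsf Ee=-wx-mu,\qquad\mathsf E[(1-1/\tau)e]=\zeta .$$
For each client,
$$-w\tau\langle\nu,y\rangle=\langle e,x\rangle-\tau\langle e,u\rangle-|e|^2. \tag{4}$$

Divide (4) by $\tau$ and average. The right side becomes $2\bar w\operatorname{Re}\langle x,u\rangle$ plus a real number. Take imaginary parts and substitute $x=-(\zeta+(m+w)u)/w$. Using $1/\bar w=-z/w$ and $\operatorname{Re}(1/w)=-1/2$, we get
$$\operatorname{Re}\big[(1+\mathrm i\chi)\mathsf E\langle\nu,y\rangle\big]=2\operatorname{Re}\langle x,u\rangle=2\operatorname{Re}\frac{z\langle\zeta,u\rangle}{w}-(2-m)|u|^2. \tag{5}$$

Next define
$$W=\mathsf E[(1-1/\tau)|e|^2],\qquad G=\mathsf E[(1-1/\tau)(2-\tau)\langle e,u\rangle].$$
Multiplying (4) by $1-1/\tau$ and averaging gives
$$-w\,\mathsf E[(\tau-1)\langle\nu,y\rangle]=\langle\zeta,x-2u\rangle+G-W=-\frac{|\zeta|^2+\Lambda\langle\zeta,u\rangle}{w}+G-W .$$
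Multiply this by $2z/\Lambda$, take real parts, and add (5). The terms in $\langle\zeta,u\rangle$ cancel, leaving
$$\operatorname{Re}\,\mathsf E[\psi\langle\nu,y\rangle]=\frac{(6-m)|\zeta|^2-2(m+m'\delta)W}{|\Lambda|^2}+2\operatorname{Re}\frac{zG}\Lambda-(2-m)|u|^2. \tag{6}$$

On $[1,2]$ we have $0\le(1-1/\tau)(2-\tau)\le1/4$. Cauchy–Schwarz gives $|G|^2\le(2-m)|u|^2W/4$. The last two terms of (6) thus sum to at most $W/(4|\Lambda|^2)$.

Cauchy–Schwarz and Jensen's inequality also give $|\zeta|^2\le(1-1/m)W$. Hence $mW\ge4|\zeta|^2$ and $W\ge2|\zeta|^2$. Since $2m-1/4\ge7m/4$, expression (6) is at most
$$-\frac{1+m+4m'\delta}{m^2+6m'\delta}\,|\zeta|^2\le-\frac23|\zeta|^2,$$
where we used $1+m\ge2m^2/3$ on $[1,2]$. ∎

**Lemma 3.** Let a client with Hessian $A$ respond to arbitrary $x,h\in\mathbb C^d$ according to (2). Put $\zeta=-wx-(m+w)(\bar z\nu-h)$. Then $|\psi|\le2$ and
$$\operatorname{Re}[\psi\langle\nu,y\rangle]\ge c\langle\nu,A^{-1}\nu\rangle-\frac58\cdot\frac\tau m|\zeta|^2 .$$

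*Proof.* We use $\delta\le0.293$, $\sigma\le0.708$, $\chi\le0.415$ and $|s|\le0.77$.

*Bounds on the multiplier.* Write
$$b=\frac{zw}{\Lambda}=\frac{\delta(2m'\cos\theta-m)+\mathrm i\sigma(m+2m'\delta)}{m^2+6m'\delta}.$$
The denominator exceeds $1+12\delta$ by $(m-1)(m+1-6\delta)\ge0$. Thus
$$-0.05\le\frac{-2\delta^2}{1+12\delta}\le\operatorname{Re}b\le\frac{\delta(3-4\delta)}{1+12\delta}\le0.15,\qquad \operatorname{Im}b\ge\frac\sigma3\ge\frac\chi2 .$$
Using $\delta=2\chi^2/(1+\chi^2)$, we also have
$$2|b|\le\frac{4\chi}{\sqrt{1+25\chi^2}}\le\frac{4\chi}{0.6+4\chi}\le\chi+0.42 .$$
The bounds by $0.15$ and by $\chi+0.42$ hold because $4\delta^2-1.2\delta+0.15$ and $4\chi^2-1.72\chi+0.252$ have negative discriminants. It follows that
$$0.7\le\operatorname{Re}\psi\le1.1,\qquad-0.42\le\operatorname{Im}\psi\le(2-\tau)\chi,\qquad|\psi|\le1.17\operatorname{Re}\psi. \tag{7}$$

*Four scalar inequalities.* Put $j=\tau w/(m+w)$, $J=1+j$ and $J'=\bar z+j=J-s$. We have
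$$j=\frac{\tau((2-m)\delta+\mathrm im\sigma)}{|m+w|^2},\qquad |m+w|^2=m^2-2\delta(m-1)\in[m,m^2].$$
So $\operatorname{Re}j\ge0$, $\sigma/2\le\operatorname{Im}j\le\tau\sigma$, $|j|\le2$ and $|J|\ge1$. By (7),
$$\operatorname{Re}(\psi J)\ge0.7-\tau(2-\tau)\delta\ge0.02,\qquad |J|^2\operatorname{Re}\psi\ge0.02,$$
$$\operatorname{Re}(\psi J'\bar J)\ge|J|^2(\operatorname{Re}\psi-|s||\psi|)\ge0.02 .$$
Moreover, $\operatorname{Re}J'\ge0.7$ and $-\sigma/2\le\operatorname{Im}J'\le(\tau-1)\sigma$. This gives $\operatorname{Im}\psi\operatorname{Im}J'\le\max\{0.21\sigma,\delta/4\}\le0.15$. Hence
$$\operatorname{Re}(\psi J')\ge0.7\operatorname{Re}\psi-0.15\ge0.4|\psi|^2+0.02 .$$
For the last step, use $|\operatorname{Im}\psi|\le0.42$. By concavity it then suffices to check $\operatorname{Re}\psi=0.7$ and $\operatorname{Re}\psi=1.1$.

*The local response.* Work in one eigen-coordinate of $A$, where $A,Q,\Phi$ have eigenvalues $a,q,\varphi$. Set
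$$N=\tau\nu,\quad H=\tau h,\quad\alpha=\frac q{1-q}\ge0,\quad\beta=\frac{\varphi-q}{1-q}\in[0,1],\quad\gamma=1-\beta .$$
Equation (2) gives
$$y=\alpha N+\beta H,\qquad x=(1+\alpha)N-\gamma H,\qquad\alpha+\beta=\frac1{\tau a}. \tag{8}$$
With $\hat\zeta=\tau\zeta/(m+w)$, the definition of $\zeta$ becomes $(1+\gamma j)H=(J'+\alpha j)N+\hat\zeta$. Therefore
$$(1+\gamma j)y=(\alpha J+\beta J')N+\beta\hat\zeta .$$
Multiply by $\psi\bar N(1+\gamma\bar j)$ and note that $1+\gamma\bar j=\beta+\gamma\bar J$. The four scalar inequalities give
$$\operatorname{Re}\big[\psi(\alpha J+\beta J')(\beta+\gamma\bar J)\big]\ge0.02(\alpha+\beta)+0.4\beta^2|\psi|^2 .$$
With $X=\beta|\psi||N|/|1+\gamma j|$, and since $1\le|1+\gamma j|\le3$, we obtain
$$\operatorname{Re}(\psi\bar Ny)\ge c(\alpha+\beta)|N|^2+0.4X^2-X|\hat\zeta|\ge c(\alpha+\beta)|N|^2-\tfrac58|\hat\zeta|^2 .$$
Divide by $\tau$, use $|m+w|^2\ge m$, and sum over the coordinates. ∎

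**The resolvent bound.** Let $0<\theta\le\pi/4$, $\|\xi\|=1$ and $\varepsilon=\|(z-\mathcal T)\xi\|$. We show that $\varepsilon\ge c/\Gamma$, and may assume $\varepsilon\le1$.

Let $(y,\nu)$ be given by (2). Then $\mathsf P\nu=zh+O(\varepsilon)$ and $\mathsf Ey=zx+O(\varepsilon)$. Together with $y=x+\tau(h-\nu)$, these give $\mathsf E\nu=zu+O(\varepsilon)$, where
$$u=-\bar zw\,(x+\mathsf E[\tau h])/m .$$
The families $\tilde\nu=z(u+h)$ and $\tilde y=x+\tau(h-\tilde\nu)$ satisfy the hypotheses of Lemma 2 exactly. They differ from $\nu$ and $y$ by $O(\varepsilon)$ in norm. Likewise, the family $(\zeta_i)$ from Lemma 3 differs by $O(\varepsilon)$ from the common vector $\zeta$ of Lemma 2.

All these quantities have norm $O(1)$, and $\mathsf E[\tau/m]=1$. The two lemmas therefore give
$$c\,\mathsf E\langle\nu,A^{-1}\nu\rangle-\tfrac58|\zeta|^2\le-\tfrac23|\zeta|^2+C\varepsilon .$$
Since $5/8<2/3$, we have $\mathsf E\langle\nu,A^{-1}\nu\rangle\le C\varepsilon$. Thus $\|\nu\|^2+\|A^{-1}\nu\|^2\le C\Gamma\varepsilon$.

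Now $\|h\|\le\|\nu\|+\varepsilon$. By (8), $x=\nu/a+\gamma\tau(\nu-h)$ in each eigen-coordinate of each client. It follows that $1=\|\xi\|^2\le C\Gamma\varepsilon$, as claimed.

Continuity and complex conjugation extend this bound to $|\theta|\le\pi/4$. By Lemma 1, any other $z$ on the circle can be moved to this arc while increasing $\varepsilon$ by at most a constant factor. Hence
$$\|(z-\mathcal T)^{-1}\|\le R:=C\Gamma\qquad\text{for all }|z|=1. \tag{9}$$

**The spectrum lies inside the circle.** Fix the original Hessians and step counts, and let $\eta$ vary in $(0,1/L]$. By (9), no eigenvalue crosses the unit circle. It is therefore enough to treat small $\eta$. In this paragraph only, $O(\cdot)$ may depend on the instance.

A unit eigenvector with $|z|\ge1$ would satisfy $zh=\mathsf P(Ax)+O(\eta)$ and $zx=x+O(\eta)$. Thus $|x|$ is bounded below, $z=1+O(\eta)$, and $h=\mathsf P(Ax)+O(\eta)$. Substituting in (1) gives
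$$zx=(I-\eta\bar K\,\mathsf EA)x+O(\eta^2).$$
Then $|z|\le1-\eta\bar K\mu+O(\eta^2)<1$, a contradiction.

**Final result.** We may take $R\ge1$. By (9) and a Neumann series, the resolvent has norm at most $2R$ for $1-1/(2R)\le|z|\le1$. The whole spectrum lies inside the inner circle. Cauchy's formula on that circle gives
$$\|\mathcal T^t\|\le2R\,\big(1-1/(2R)\big)^t,$$
which proves the theorem. ∎

## Appendix D: Proof of Theorem 5

**Lemma 4.** Let $f$ be convex and $(1/\eta)$-smooth. Put $p_l=-\eta\nabla f(y^l)$ and $y^{l+1}=y^l+p_l$. Then $f(y^l)$ and $|p_l|$ are nonincreasing, and for all $u$ and $k\ge0$,
$$\eta k\big(f(y^k)-f(u)\big)+\tfrac12|y^k-u|^2+\tfrac12\sum_{l=1}^kl|p_l|^2\le\tfrac12|y^0-u|^2. \tag{10}$$

*Proof.* By [16, Theorem 2.1.5], for all $y,y'$,
$$f(y)\ge f(y')+\langle\nabla f(y'),y-y'\rangle+\tfrac\eta2|\nabla f(y)-\nabla f(y')|^2 .$$
Adding the same inequality with $y$ and $y'$ exchanged shows that a gradient step is nonexpansive. So $|p_l|$ is nonincreasing. Taking $(y,y')=(y^l,y^{l+1})$ gives
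$$\eta\big(f(y^{l+1})-f(y^l)\big)\le-\tfrac12|p_l|^2-\tfrac12|p_{l+1}|^2 .$$
Add $l+1$ times this to the convexity bound
$$\eta\big(f(y^l)-f(u)\big)\le\tfrac12|y^l-u|^2-\tfrac12|y^{l+1}-u|^2+\tfrac12|p_l|^2,$$
and sum over $l<k$. ∎

**Normalization.** Rescale so that $\mathsf E\tau=1$. Then $\rho=\max_i|\tau_i-1|\le c_0$. Translate $x_*$ to zero, subtract from each $F_i$ its tangent function at zero, and shift $h_i$ by the corresponding gradient. This preserves (1), because $\mathsf E\nabla F_i(x_*)=0$. Now $F_i\ge F_i(0)=0$, $\mathcal E_t=|x_t|^2+\|h_t\|^2$ and $\Gamma=L+1/\mu$.

In round $t$, client $i$ runs gradient descent on $f=F_i-\langle h_{t,i},\cdot\rangle$. Let $D_{t,i}=\frac12\sum_{l=1}^{K_i}l|p_l|^2$ for this run. Define
$$e_t=y_t-x_t,\qquad a_t=\mathsf Pe_t=y_t-x_{t+1},\qquad g_{t,i}=\nabla F_i(y_{t,i}),\qquad\Delta_t=y_t-y_{t-1}=e_t-a_{t-1}.$$
Monotonicity of $|p_l|$ and equation (1) give
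$$\|h_t-g_t\|^2\le C\,\mathsf ED_t,\qquad h_{t+1}-h_t=-\mathsf P(e_t/\tau)=-a_t+O(\rho\|e_t\|). \tag{11}$$
Taking $u=0$ and $k=K_i$ in (10) gives
$$\tau F_i(y_t)+\tfrac12|y_t-\tau h_t|^2+D_t\le\tfrac12|x_t|^2+\tfrac12\tau^2|h_t|^2. \tag{12}$$
In particular, $\mathsf EF_i(y_t)$ and $\|y_t\|^2$ are $O(\mathcal E_t)$.

Fix $T\ge1$ and put
$$S=\sum_{t<T}\|e_t\|^2,\qquad Z=\sum_{t<T}\mathsf E\big[F_i(y_t)+D_t/\tau\big],\qquad B=\max_{t\le T}\mathcal E_t .$$

**The energy inequality.** Substitute $y_t-\tau h_t=x_t-\tau\nu_t$ in (12), divide by $\tau$, and average. With $\bar\nu_t=\mathsf E\nu_t$,
$$\tfrac12\mathsf E\big[\tau(|\nu_t|^2-|h_t|^2)\big]+\mathsf E\big[F_i(y_t)+D_t/\tau\big]\le\langle\bar\nu_t,x_t\rangle .$$
Let $b_t=\mathsf E[(\tau-1)h_t]$. By (1), $\nu_t=h_{t+1}+\bar\nu_t$ and $x_{t+1}+b_{t+1}=x_t+b_t-\bar\nu_t$. Define
$$V_t=\tfrac12\mathsf E[\tau|h_t|^2]+\tfrac12|x_t+b_t|^2-|b_t|^2 .$$
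For small $c_0$ we have $\mathcal E_t/4\le V_t\le\mathcal E_t$. Expanding the squares and summing yields
$$V_T+Z\le V_0+Y,\qquad Y=\sum_{t<T}\langle b_t+b_{t+1},x_{t+1}-x_t\rangle. \tag{13}$$

The term $Y$ is the effect of step asynchronism. We claim that
$$|Y|\le C\rho(Z+B). \tag{14}$$
If all $K_i$ are equal, then $Y=0$. Otherwise $K_{\max}\ge K_{\min}+1$ forces $K_{\min}\ge1/c_0$, which we now assume.

**Bounding the asynchronism term.** Unmarked sums below run over $1\le t<T$. For each client, summation by parts gives
$$\begin{aligned}\sum\langle h_t,a_t-a_{t-1}\rangle&=-\sum\langle h_t-h_{t-1},a_{t-1}\rangle+\partial,\\ \sum\langle h_{t-1},a_t-a_{t-1}\rangle&=-\sum\langle h_t-h_{t-1},a_t\rangle+\partial,\end{aligned} \tag{15}$$
where $\partial=\langle h_{T-1},a_{T-1}\rangle-\langle h_0,a_0\rangle$ satisfies $\mathsf E|\partial|=O(B)$. Convexity gives
$$\langle g_{t-1},\Delta_t\rangle\le F_i(y_t)-F_i(y_{t-1})\le\langle g_t,\Delta_t\rangle. \tag{16}$$

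Thus $\langle g_t,\Delta_t\rangle$ differs from a telescoping term by at most $|g_t-g_{t-1}||\Delta_t|$. Using (11),
$$\mathsf E\Big|\sum\langle h_t,\Delta_t\rangle\Big|\le C(S+Z+B).$$
Since $x_{t+1}-x_t=\Delta_t-(a_t-a_{t-1})$, identity (15) gives the same bound with $x_{t+1}-x_t$ in place of $\Delta_t$. Also, $|b_{t+1}-b_t|\le C\rho\|e_t\|$ and $|x_{t+1}-x_t|\le\|e_t\|$. Therefore
$$|Y|\le C\rho(S+Z+B). \tag{17}$$

**Bounding the local displacements.** It remains to show $S\le C(Z+B)$. Write $U=\sqrt{SZ}+\rho S+B$. From $\mathsf Eh_t=0$, (11) and (15),
$$\sum\mathsf E\langle h_t,\Delta_t\rangle=\sum\|a_{t-1}\|^2+O(U),\qquad\sum\mathsf E\langle h_{t-1},\Delta_t\rangle=\sum\mathsf E\langle a_{t-1},a_t\rangle+O(U). \tag{18}$$
The second identity, together with (11) and the left inequality in (16), implies
$$\sum\mathsf E\langle a_{t-1},a_t\rangle\le CU. \tag{19}$$

Take $k=\lfloor\bar K/4\rfloor$. For small $c_0$ we have $1\le k\le K_i\le Ck$, and $\eta k\le1/4$. Let $y_t^k$ be the $k$th local iterate. By Cauchy–Schwarz, $|y_t-y_t^k|^2\le CD_t$. Apply (10) with $u=y_{t-1}$ and use $f(y_t)\le f(y_t^k)$:
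$$2\eta k\big(F_i(y_t)-F_i(y_{t-1})-\langle h_t,\Delta_t\rangle\big)+|y_t^k-y_{t-1}|^2\le|a_{t-1}|^2 .$$
Average, sum, and use the first identity in (18). Replacing $y_t^k$ by $y_t$ costs at most $C\sqrt{SZ}$, so
$$\sum\|\Delta_t\|^2\le\tfrac32\sum\|a_{t-1}\|^2+CU .$$
On the other hand,
$$\|\Delta_t\|^2=\|e_t\|^2+\|a_{t-1}\|^2-2\,\mathsf E\langle a_t,a_{t-1}\rangle .$$
By (19), $\|a_t\|\le\|e_t\|$ and $\|e_0\|^2\le CB$, we conclude that $S\le S/2+CU$. For small $c_0$, this gives $S\le C(Z+B)$. With (17), it proves (14).

**Final result.** For small $c_0$, inequalities (13) and (14) give
$$\tfrac14\mathcal E_T+\tfrac12Z\le\mathcal E_0+C\rho B .$$
Apply this at a time where the maximum defining $B$ is attained. Decreasing $c_0$ if necessary, we obtain $B\le C\mathcal E_0$, and then $Z\le C\mathcal E_0$.

Strong convexity, smoothness and (11) give
$$|x_{t+1}|^2\le\|y_t\|^2\le\frac2\mu\,\mathsf EF_i(y_t),\qquad\|h_t\|^2\le4L\,\mathsf EF_i(y_t)+C\,\mathsf ED_t .$$
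Hence $\sum_{t<T}\mathcal E_t\le C\Gamma\mathcal E_0$. The bound $B\le C\mathcal E_0$ applies from any starting round, so $\mathcal E_T\le C\mathcal E_t$ for all $t\le T$. It follows that $T\mathcal E_T\le C\Gamma\mathcal E_0$.

The error therefore halves every $O(\Gamma)$ rounds and grows by at most a constant factor in between. This proves the theorem. ∎
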